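# Light Regret Tails Have the Same Leading Constant in Stochastic and Adversarial Bandits over Convex Model Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether an adversary makes high-probability regret minimization harder than i.i.d. noise does. We allow $K$ actions, bounded mean losses, general feedback, and any convex compact class of models. This covers heavy-tailed losses, Huber contamination, and Local Differential Privacy (LDP). Regret over $T$ rounds is measured in mean losses, averaged over the algorithm's sampling distributions.

Consider guarantees that hold for every failure probability $\zeta$ and are concave in $\log(1/\zeta)$, such as $A+B\log(1/\zeta)$. We prove that the best such guarantee is the same in the stochastic regime and against adaptive adversaries, up to a factor $1+o(1)$, and we give a formula for it. This holds for every fixed class when $\log T\ll\log(1/\zeta)\ll T$, and uniformly over sign-symmetric classes when $\log K\ll\log(1/\zeta)\ll T$.

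Concavity cannot be dropped: for a guarantee at a single $\zeta$, we exhibit a convex class in which the adversary costs a factor $\Omega(\log K)$. For a fixed finite action set with $d$-dimensional affine means and second moments at most $u^2$, the regimes agree even at a single $\zeta$. The minimax regret there is $(1+o(1))u\sqrt{2dT\log(1/\zeta)}$ when $1\ll\log(1/\zeta)\ll T$.

## 1 Introduction

In the multi-armed bandits (MAB) problem, an algorithm picks one of $K$ actions in each of $T$ rounds and receives feedback about its choice. Its *regret* is its cumulative loss minus that of the best fixed action. The loss distributions stay fixed in the *stochastic* regime and may change from round to round in the *adversarial* regime.

Suppose the losses are heavy-tailed, with $(1+v)$-th raw moments at most $u^{1+v}$ for some $v\in(0,1]$. The worst-case stochastic regret is then $\widetilde\Theta(uK^{\frac v{1+v}}T^{\frac1{1+v}})$ (Bubeck et al., 2013). Huang et al. (2022) reached this rate in the adversarial regime under an extra assumption on the best action. Cheng et al. (2024) asked whether there is a fundamental barrier without that assumption. They showed that there is none in MAB, up to powers of $\log T$, with high probability against oblivious adversaries. They also treated Huber contamination and LDP. Zhao et al. (2025) then removed the logarithms in expectation and covered linear bandits.

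These noise models share one property: a mixture of admissible distributions is admissible. For bounded observed rewards, Foster et al. (2022) showed that this convexity ties the two regimes together through the Decision-Estimation Coefficient (DEC). Their upper and lower bounds differ by constants, logarithms, and a localization of the class. The precise cost of the adversary was therefore left open: *for a convex class of models, how much high-probability regret does an adversary add?*

The answer depends on the form of the guarantee. Our contributions are the following.

- For guarantees concave in $\log(1/\zeta)$, **an adaptive adversary does not change even the leading constant** (Theorem 1). This holds for every convex compact class with finitely many actions, in the confidence ranges above. Losses need not be observed and likelihood ratios need not be bounded. At high enough confidence, swap regret and switching regret have this same constant.
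- For a guarantee at one value of $\zeta$, **there is a barrier** (Theorem 3). In a simple convex class, an oblivious adversary costs a factor $\Omega(\log K)$ at arbitrarily high confidence.
- For heavy-tailed linear bandits with finitely many actions and known contamination level, we obtain high-probability bounds against adaptive adversaries (Corollary 1). With finite second moments and no contamination, we find the exact high-confidence minimax constant for every fixed action set (Theorem 4).

Our algorithm solves an infinite-dimensional program in each round. We claim neither computational efficiency nor a logarithmic gap-dependent bound for it. Table 1 compares the closest results, and Appendix A discusses related work.

**Table 1:** Distance between adversarial upper bounds and lower bounds.

| Work | Setting | High-prob. | Remaining gap |
|:--|:--|:-:|:--|
| Cheng et al. (2024) | heavy-tailed MAB | ✓ | powers of $\log T$ |
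| Zhao et al. (2025) | heavy-tailed MAB | ✗ | constants |
| Foster et al. (2022) | general, bounded observed rewards | ✓ | constants, logarithms, localization |
| **Theorem 1** | convex compact classes, concave guarantees | ✓ | $1+o(1)$ at high confidence |

## 2 Problem Setup

Let $\Omega_n$ be the probability simplex on $[n]$, let $T\geq2$, and let the feedback space $\mathcal Y$ be Polish. A *model* $M$ consists of a vector $\mu^M\in\mathbb R^K$ of mean losses and a feedback distribution $P^M_a$ on $\mathcal Y$ for each action $a$. Models are mixed componentwise, and distributions carry the weak topology.

**Assumption 1.** The model class $\mathcal M$ is known, convex, and compact. To exclude a trivial case, no action is optimal in all of its models.

We call $\mathcal M$ *sign-symmetric* if for every $M\in\mathcal M$ there is $M^-\in\mathcal M$ such that $\mu^M+\mu^{M^-}$ is a constant vector. We write
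$$\Delta(M,a):=\mu^M_a-\min_i\mu^M_i,\qquad \omega:=\max_{M,a}\Delta(M,a)>0.$$

In round $t=1,\dots,T$:

1. The algorithm chooses $w_t\in\Omega_K$ from its past observations.
2. The environment chooses $M_t\in\mathcal M$.
3. The algorithm draws $a_t\sim w_t$ and observes $y_t\sim P^{M_t}_{a_t}$.

There are two regimes.

- **Stochastic regime:** $M_1=\dots=M_T=M$ for an unknown $M$.
- **Adversarial regime:** $M_t$ may depend on the whole history and on $w_t$.

We compete with $N$ known *comparators*. Comparator $k$ replaces action $a$ in round $t$ by an action $\phi_{t,k}(a)$. The $K$ fixed actions are always included, and the default is $N=K$. Define
$$r_{t,k}(M,a):=\mu^M_a-\mu^M_{\phi_{t,k}(a)},\qquad R_T:=\max_{k\in[N]}\sum_{t=1}^T r_{t,k}(M_t,w_t).$$
A distribution $w$ in place of an action means the average over $a\sim w$. Swap regret has $N=K^K$, and regret against sequences with at most $S$ switches has $N\le(KT)^{S+1}$. In the stochastic regime, $R_T=\sum_t\Delta(M,w_t)$ in all cases.

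*Remark 1.* Cheng et al. (2024) use $a_t$ in place of $w_t$. By the Azuma–Hoeffding inequality, the two regrets differ by at most $\omega\sqrt{2T\log(2N/\zeta)}$ with probability $1-\zeta$. Corollary 1 therefore holds for both. Our exact constants concern $R_T$.

**Two kinds of guarantee.** Write $x=\log(1/\zeta)$ and fix a regime $\bullet\in\{\mathrm{sto},\mathrm{adv}\}$.

- $\mathcal R_\bullet(x)$ is the infimum of $\Phi(x)$ over all algorithms and concave functions $\Phi:[0,\infty)\to[0,\infty)$ such that, in every environment of the regime,
$$\mathbb P\big(R_T>\Phi(x')\big)\le e^{-x'}\quad\text{for all }x'\ge0.$$
- $\mathcal Q_\bullet(x)$ is the infimum of all $r$ for which some algorithm has $\mathbb P(R_T>r)\le e^{-x}$ in every environment of the regime.

In both cases the algorithm may be tuned to $x$, and $\mathcal Q_\bullet\le\mathcal R_\bullet$. The bounds of Exp3.P and Exp3-IX (Auer et al., 2002; Neu, 2015) are of the first kind, since for fixed parameters they are affine in $\log(1/\zeta)$.

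**Heavy-tailed linear bandits.** Fix features $b_1,\dots,b_K$ that affinely span $\mathbb R^d$, where $d\geq 1$. The class $\mathcal L(u,v,\alpha)$ is defined as follows.

- The clean loss of action $a$ satisfies $\mathbb E|\ell|^{1+v}\le u^{1+v}$.
- Its mean $\mu_a$ is an affine function of $b_a$.
- The feedback is the clean loss with probability $1-\alpha$. Otherwise it comes from an arbitrary distribution on $\mathcal Y=[-\infty,\infty]$.

MAB is the case $d=K-1$. The moment bound defines a weakly compact set on which the mean is continuous, so Assumption 1 holds. Negating the losses shows sign-symmetry, and $\omega\le2u$.

**Additional Notations.** For $\pi\in\Omega_n$ and distributions $P_1,\dots,P_n$ with densities $p_k$, let
$$\rho_\pi(P_{1:n}):=\int\prod_{k:\pi_k>0}p_k^{\pi_k},\qquad \rho_{\pi,\beta}(P_{1:n}):=\int\Big(\sum_k\pi_kp_k^\beta\Big)^{1/\beta},\quad\beta\in(0,1).$$
Both lie in $[0,1]$. We write $\rho_\pi(M_{1:n};a)$ and $\rho_{\pi,\beta}(M_{1:n};a)$ when $P_k=P_a^{M_k}$.

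## 3 Exact High-probability Regret in Both Regimes

For $B>0$, define
$$D(B):=\sup_{n,\ \pi\in\Omega_n,\ M_{1:n}\in\mathcal M^n}\ \min_{a\in[K]}\Big\{\sum_k\pi_k\Delta(M_k,a)+B\log\rho_\pi(M_{1:n};a)\Big\},$$
$$F(x):=\inf_{B>0}\{TD(B)+Bx\}.$$
The function $D$ is non-increasing and takes values in $[0,\omega]$. Since $-\log\rho_\pi=\inf_Q\sum_k\pi_k\mathrm{KL}(Q\|P_k)$, it is the maximin form of a DEC built from the KL divergence, with the reference distribution as first argument.

**Theorem 1.** *Suppose Assumption 1 holds.*

*(a) For every $x>0$,*
$$\mathcal R_{\rm adv}(x)\ge\mathcal R_{\rm sto}(x)\ge(1+x^{-1/2})^{-2}F(x).$$

*(b) Let $\mathcal M$ be sign-symmetric and $\epsilon\in(0,1]$. If $6\epsilon^{-2}\log(4/\epsilon)\log N\le x\le\epsilon^2T/16$, then*
$$(1-\epsilon)F(x)\le\mathcal R_{\rm sto}(x)\le\mathcal R_{\rm adv}(x)\le(1+7\epsilon)F(x).$$

*(c) Fix any $\mathcal M$. If $x/(\log T\log N)\to\infty$ and $x/T\to0$, then both $\mathcal R_{\rm sto}(x)$ and $\mathcal R_{\rm adv}(x)$ equal $(1+o(1))F(x)$.*

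The constants in (b) do not depend on the class. For fixed $N$, this part covers the usual choice $\zeta=1/T$.

### 3.1 Technical Challenges and Insights

The lower bound runs the algorithm on feedback drawn from the normalized geometric mean of several models. The difficulty is to make the same geometric mean appear in an adversarial upper bound.

**Recovering the geometric mean.** After each observation, we assign a positive factor $Z_k$ to comparator $k$. Its logarithm plays the role of a trimmed loss estimate. We require $\sum_kq_kZ_k^{-\eta}\le1$, where $q$ holds exponential weights on the comparators. The dual of this constraint is the power mean of order $\beta=\eta/(1+\eta)$.

Taking $\eta=1$ gives a Hellinger-type quantity and loses a constant. As $\eta\to0$, the power mean tends to the geometric mean. The price is a term $\log(N)/\eta$, which is added to $\log(1/\zeta)$ and does not multiply it.

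**Unbounded likelihood ratios.** This limit is not uniform. One vanishing density makes the geometric mean zero while barely moving the power mean, and heavy-tailed classes contain such densities. Convexity repairs this. Mixing a fraction $\kappa$ of the average model into each model makes the two means comparable within a factor $\kappa^{-\beta}/(1-\beta)$.

### 3.2 Algorithm Overview and Regret Guarantee

Let $q\in\Omega_N$ be positive. A pair $(w,Z)$ is *$q$-feasible* if $w\in\Omega_K$, each $Z_k(a,\cdot):\mathcal Y\to(0,\infty)$ is bounded and continuous, and
$$\sum_kq_kZ_k(a,y)^{-\eta}\le1\quad\text{for all }a,y.\tag{1}$$
Given a scale $\Gamma>0$, the *bonus* of comparator $k$ is
$$c_{t,k}(w,Z):=\max_{M\in\mathcal M}\sum_aw_a\Big(\frac{r_{t,k}(M,a)}\Gamma+\mathbb E_{y\sim P_a^M}Z_k(a,y)-1\Big).\tag{2}$$

---

**Algorithm 1** Exponential weights with optimized factors

1. **Input:** $B>0$ and $\epsilon\in(0,1]$.
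2. **Define:** $\kappa=\epsilon/4$ if $\mathcal M$ is sign-symmetric, and $\kappa=\epsilon/(4T)$ otherwise. Set
$$\beta=\frac{\epsilon}{6\log(1/\kappa)},\quad\eta=\frac\beta{1-\beta},\quad\Gamma=(1+\epsilon)(B+\omega),\quad\theta=\frac\Gamma\omega\sqrt{\frac{2\log N}T},$$
$$\frac1\xi=\frac1\eta+\frac1\theta,\qquad V=\frac{(1+\epsilon)D(B)+\omega/T}\Gamma+\frac{\theta\omega^2}{2\Gamma^2}.$$
3. **Initialization:** $S_{0,k}=0$ for all $k\in[N]$.
4. **For** $t=1,\dots,T$:
   - Set $q_{t,k}\propto\exp(\xi S_{t-1,k})$.
   - Find a $q_t$-feasible $(w_t,Z_t)$ whose bonuses $c_{t,k}$ satisfy $\sum_kq_{t,k}e^{\theta c_{t,k}}\le e^{\theta V}$.
   - Play $a_t\sim w_t$ and observe $y_t$.
   - Set $S_{t,k}=S_{t-1,k}+c_{t,k}-\log Z_{t,k}(a_t,y_t)$.

---

The bonus makes $\Gamma S_{t,k}$ an upper estimate of the regret against comparator $k$. Constraint (1) keeps all these estimates small on every sample path.

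**Theorem 2.** *Suppose Assumption 1 holds and let $\Psi:=6\epsilon^{-1}\log(1/\kappa)\log N$. Algorithm 1 is well defined. In the adversarial regime, for every $\zeta\in(0,1]$, with probability at least $1-\zeta$,*
$$R_T\le(1+\epsilon)\Big[TD(B)+(B+\omega)\Big(\log\frac1\zeta+\Psi\Big)\Big]+\frac52\,\omega\sqrt{T\log N}.$$

Theorems 1 and 2 are proved in Appendix B. Bounding $D(B)$, as in Appendix D, gives explicit rates.

**Corollary 1.** *Consider $\mathcal L(u,v,\alpha)$ with $\alpha\le1/2$ in the adversarial regime, and fix $\zeta\in(0,1)$. With suitable inputs, Algorithm 1 achieves either of the following with probability at least $1-\zeta$, with absolute constants:*
$$R_T=O\Big(u\sqrt d\,T^{\frac1{1+v}}\big(\log(N/\zeta)\big)^{\frac v{1+v}}+u\sqrt d\,\alpha^{\frac v{1+v}}T\Big),$$
$$R_T=O\Big(uT^{\frac1{1+v}}\big(K\log(N/\zeta)\big)^{\frac v{1+v}}+u\alpha^{\frac v{1+v}}T\Big).$$

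The first bound extends the linear-bandit rate of Zhao et al. (2025) to high probability and contamination. The second removes the powers of $\log T$ from Theorems 1 and 3 of Cheng et al. (2024). It also covers adaptive adversaries, which their Remark 5 leaves open.

## 4 Regret at a Single Confidence Level

In this section the comparators are the fixed actions. We first show that Theorem 1 fails with $\mathcal Q$ in place of $\mathcal R$.

Let $\mathcal S_K$ be the class in which the feedback is the loss, losses lie in $[-1,1]$, and $\sum_a\mathbb E[\ell_a^2]\le1$. It satisfies Assumption 1 and is sign-symmetric.

**Theorem 3.** *There are absolute constants $C,K_0$ with the following property. Let $K\ge K_0$, let $x$ be a positive integer, and let $T=K^2x$. If $x\ge\log(4KT)$, then for $\mathcal S_K$,*
$$\mathcal Q_{\rm sto}(x)\le CKx,\qquad\mathcal Q_{\rm adv}(x)\ge\frac{Kx\log K}{150}.$$
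*The lower bound holds even for oblivious adversaries.*

For large $x$, Theorem 1(b) applies to these parameters with $\epsilon=4/K$. Thus $\mathcal R_{\rm adv}/\mathcal R_{\rm sto}=1+O(1/K)$, while $\mathcal Q_{\rm adv}/\mathcal Q_{\rm sto}=\Omega(\log K)$.

When each action has its own second-moment bound, this separation disappears.

**Theorem 4.** *Fix the features and consider $\mathcal L(u,1,0)$. If $x\to\infty$ and $x/T\to0$, then each of $\mathcal Q_{\rm sto}(x)$, $\mathcal Q_{\rm adv}(x)$, $\mathcal R_{\rm sto}(x)$, and $\mathcal R_{\rm adv}(x)$ equals*
$$(1+o(1))\,u\sqrt{2dTx}.$$

The constant depends on the action set only through its dimension. Appendix E derives the corresponding result under LDP.

### 4.1 Analysis Sketch

**Theorem 3.** A stochastic algorithm can discard a clearly bad action forever after $O(x)$ pulls. An adversary can revive that action, so it must be tested again each time the elapsed time grows by a constant factor. There are $\Omega(\log K)$ such epochs.

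**Theorem 4.** The upper bound follows from $D(B)\le u^2d/(2B)$. For the lower bound, every allocation leaves some action with leverage at least $d$. We make that action optimal by a perturbation that goes unnoticed with probability above $e^{-x}$.

Complete proofs are in Appendix C.

## 5 Conclusion

For convex compact model classes with finitely many actions, concave high-probability guarantees have the same leading constant in both regimes at high confidence. Guarantees at a single confidence level can differ by an unbounded factor.

It remains to characterize the classes for which single-level guarantees agree, and to find efficient algorithms attaining $F(x)$ in structured problems.

## References

- Arıkan (1996). An inequality on guessing and its application to sequential decoding. *IEEE Trans. Inf. Theory*.
- Audibert, Munos, Szepesvári (2009). Exploration–exploitation tradeoff using variance estimates in multi-armed bandits. *Theor. Comput. Sci.*
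- Auer, Cesa-Bianchi, Freund, Schapire (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*
- Auer, Chiang (2016). An algorithm with nearly optimal pseudo-regret for both stochastic and adversarial bandits. *COLT*.
- Bacchiocchi, Cesari, Colomboni (2026). An efficient minimax-optimal algorithm for adversarial $m$-set bandits. arXiv:2608.12231.
- Bongole, Zamani, Oechtering, Skoglund (2025). Risk level dependent minimax quantile lower bounds for interactive statistical decision making. arXiv:2510.05808.
- Brandão, Harrow, Lee, Peres (2014). Adversarial hypothesis testing and a quantum Stein's lemma for restricted measurements. *ITCS*.
- Bubeck, Cesa-Bianchi, Lugosi (2013). Bandits with heavy tail. *IEEE Trans. Inf. Theory*.
- Catoni (2012). Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. Henri Poincaré Probab. Stat.*
- Chen, Rakhlin (2025). Decision making in changing environments: robustness, query-based learning, and differential privacy. arXiv preprint.
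- Cheng, Zhou, Ji (2024). Taming heavy-tailed losses in adversarial bandits and the best-of-both-worlds setting. *NeurIPS*.
- Delyon (2009). Exponential inequalities for sums of weakly dependent variables. *Electron. J. Probab.*
- Fan (1953). Minimax theorems. *PNAS*.
- Fan, Glynn (2021). The fragility of optimized bandit algorithms. arXiv preprint.
- Foster, Golowich, Han (2023). Tight guarantees for interactive decision making with the decision-estimation coefficient. *COLT*.
- Foster, Kakade, Qian, Rakhlin (2021). The statistical complexity of interactive decision making. arXiv:2112.13487.
- Foster, Rakhlin, Sekhari, Sridharan (2022). On the complexity of adversarial decision making. *NeurIPS*.
- Gerchinovitz, Lattimore (2016). Refined lower bounds for adversarial bandits. *NeurIPS*.
- Huang, Dai, Huang (2022). Adaptive best-of-both-worlds algorithm for heavy-tailed multi-armed bandits. *ICML*.
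- Lattimore, György (2021). Mirror descent and the information ratio. *COLT*.
- Lattimore, Szepesvári (2020). Exploration by optimisation in partial monitoring. *COLT*.
- Neu (2015). Explore no more: improved high-probability regret bounds for non-stochastic bandits. *NeurIPS*.
- Russo, Van Roy (2016). An information-theoretic analysis of Thompson sampling. *JMLR*.
- Simchi-Levi, Zheng, Zhu (2022). A simple and optimal policy design for online learning with safety against heavy-tailed risk. *NeurIPS*.
- Zhao, Ito, Li (2025). Heavy-tailed linear bandits: adversarial robustness, best-of-both-worlds, and beyond. arXiv:2508.13679.

# A Related Work

**General decision making.** The DEC is due to Foster et al. (2021), and Foster et al. (2023) introduced its constrained version. The closest work to ours is Foster et al. (2022), who identified the role of convexity and proved high-probability bounds using the Hellinger DEC. Chen & Rakhlin (2025) extended this theory to contamination and local privacy.

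Choosing the sampling distribution and estimator jointly, then analyzing them by minimax duality, is the exploration-by-optimization method (Lattimore & Szepesvári, 2020; Lattimore & György, 2021). Algorithm 1 follows that method, with a bonus as in Exp3.P. The small-exponent constraint (1) and the comparison in Lemma 2 are what remove the constant-factor loss.

**Error exponents.** Brandão et al. (2014) showed that, in testing between two convex sets of distributions, an adaptive adversary yields the same error exponent as an i.i.d. one. Theorem 1 is an analogue for regret with action-dependent feedback. The power-mean optimization in Lemma 4 is familiar from guessing and decoding (Arıkan, 1996).

**Regret tails.** Gerchinovitz & Lattimore (2016) proved high-probability lower bounds for MAB, and Bongole et al. (2025) developed general quantile lower bounds. Bacchiocchi et al. (2026) showed that adaptive adversaries force a $\log K$ term alongside $\log(1/\zeta)$. Fan & Glynn (2021) and Simchi-Levi et al. (2022) studied regret tails in the stochastic regime. Theorem 3 adapts the epoch construction of Auer & Chiang (2016) and uses a variance-aware index as in Audibert et al. (2009).

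**Sharp constants under heavy tails.** Catoni (2012) attained the Gaussian constant in mean estimation under a variance bound, and Theorem 4 is a bandit counterpart. Its proof uses a scalar inequality of Delyon (2009), probability matching as in Russo & Van Roy (2016), and the trace identity behind Kiefer–Wolfowitz designs.

# B Omitted Details in Section 3

## B.1 Lower Bound in the Stochastic Regime

**Lemma 1.** *For every algorithm and every $B>0$, in the stochastic regime,*
$$\sup_MB\log\mathbb E_Me^{R_T/B}\ge TD(B).$$

*Proof.* Fix $\pi$ and $M_{1:n}$ for which the minimum in the definition of $D(B)$ is a finite number $D_0$. Discard indices with $\pi_k=0$. Then $\rho_a:=\rho_\pi(M_{1:n};a)>0$ for every $a$.

Let $Q_a$ have density $\rho_a^{-1}\prod_kp_{k,a}^{\pi_k}$, where $p_{k,a}$ is the density of $P_a^{M_k}$. Taking logarithms gives
$$\sum_k\pi_k\mathrm{KL}(Q_a\|P_a^{M_k})=-\log\rho_a.$$
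Run the algorithm with feedback drawn from the $Q_a$, and let $n_a$ be the expectation of $\sum_tw_{t,a}$. Lemma 8 and the chain rule for KL divergence give
$$B\log\mathbb E_{M_k}e^{R_T/B}\ge\sum_an_a\big(\Delta(M_k,a)-B\,\mathrm{KL}(Q_a\|P_a^{M_k})\big).$$
The $\pi$-average of the right side is at least $\sum_an_aD_0=TD_0$. ∎

## B.2 Comparing the Two Means

Let $\Lambda:=\kappa^{-\beta}/(1-\beta)$. Since $\kappa\le\epsilon/4$ and $\beta\le\epsilon/8$,
$$1\le\Lambda\le\frac\Lambda{1-\kappa}\le e^{\epsilon/6+\epsilon/7+\epsilon/3}\le2^\epsilon\le1+\epsilon.\tag{3}$$

**Lemma 2.** *If $\widetilde P_k=(1-\kappa)P_k+\kappa\sum_j\pi_jP_j$, then*
$$1-\rho_\pi(\widetilde P_{1:n})\le\Lambda\big(1-\rho_{\pi,\beta}(P_{1:n})\big).$$

*Proof.* Define
$$\varphi_0(z)=z-1-\log z,\qquad\varphi_\beta(z)=z-1-(z^\beta-1)/\beta.$$
Both are convex, with value and derivative zero at $1$. For $z\ge\kappa$,
$$\varphi_0''(z)=z^{-2}\le\Lambda(1-\beta)z^{\beta-2}=\Lambda\varphi_\beta''(z).$$
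Hence $\varphi_0\le\Lambda\varphi_\beta$ on $[\kappa,\infty)$.

Fix a point at which $\bar p:=\sum_k\pi_kp_k$ is positive. Let $X$ equal $p_k/\bar p$ with probability $\pi_k$, and put $\widetilde X=(1-\kappa)X+\kappa$. Both have mean $1$. Also $\widetilde X\ge\kappa$, and $\varphi_\beta(\widetilde X)\le\varphi_\beta(X)$ by convexity. With $m=(\mathbb EX^\beta)^{1/\beta}$,
$$-\mathbb E\log\widetilde X=\mathbb E\varphi_0(\widetilde X)\le\Lambda\,\mathbb E\varphi_\beta(X)=\Lambda\frac{1-m^\beta}\beta\le-\Lambda\log m.$$
Thus $\exp(\mathbb E\log\widetilde X)\ge m^\Lambda\ge1-\Lambda(1-m)$. Multiply by $\bar p$ and integrate. ∎

## B.3 Solving the Per-round Program

Fix a round and omit its index. Each $r_k(M,a)$ is affine and continuous in $M$, lies in $[-\omega,\omega]$, and is at most $\Delta(M,a)$.

**Lemma 3.** *For all $\pi\in\Omega_N$ and $M_{1:N}\in\mathcal M^N$, some action $a$ satisfies*
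$$\sum_k\pi_kr_k(M_k,a)\le(1+\epsilon)D(B)+\frac\omega{2T}+\Gamma\big(1-\rho_{\pi,\beta}(M_{1:N};a)\big).$$

*Proof.* **Step 1: removing the logarithm.** Take any $L_{1:N}\in\mathcal M^N$. By the definition of $D$, some $a$ has
$$G:=\sum_k\pi_kr_k(L_k,a)-D(B)\le-B\log\rho_\pi(L_{1:N};a).$$
Moreover $G\le\omega$. If $G>0$, then
$$1-\rho_\pi\ge1-e^{-G/B}\ge\frac G{B+G}\ge\frac G{B+\omega}.$$
So, whatever the sign of $G$,
$$\sum_k\pi_kr_k(L_k,a)\le D(B)+(B+\omega)\big(1-\rho_\pi(L_{1:N};a)\big).\tag{4}$$

Put $\bar M=\sum_k\pi_kM_k$ and $\widetilde M_k=(1-\kappa)M_k+\kappa\bar M$.

**Step 2: classes that are not sign-symmetric.** Apply (4) to $L_k=\widetilde M_k$. We have
$$r_k(M_k,a)\le r_k(\widetilde M_k,a)+2\kappa\omega,\qquad 2\kappa\omega\le\frac{\omega}{2T}.$$
Lemma 2 and (3) finish this case.

**Step 3: sign-symmetric classes.** Apply (4) to $L_k=(\widetilde M_k+\kappa\bar M^-)/(1+\kappa)$. The contributions of $\bar M$ and $\bar M^-$ to $r_k$ cancel, so
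$$r_k(L_k,a)=\frac{1-\kappa}{1+\kappa}r_k(M_k,a).$$
Concavity of the geometric mean gives
$$1-\rho_\pi(L_{1:N};a)\le\frac{1-\rho_\pi(\widetilde M_{1:N};a)}{1+\kappa}.$$
Together with Lemma 2, these yield
$$\sum_k\pi_kr_k(M_k,a)\le\frac{1+\kappa}{1-\kappa}D(B)+\frac{\Lambda(B+\omega)}{1-\kappa}\big(1-\rho_{\pi,\beta}(M_{1:N};a)\big).$$
Use (3) and $\frac{1+\kappa}{1-\kappa}\le1+\epsilon$. ∎

**Lemma 4.** *For every positive $q\in\Omega_N$, some $q$-feasible pair satisfies $\sum_kq_ke^{\theta c_k}\le e^{\theta V}$. It can be chosen measurably in $q$.*

*Proof.* **Step 1: minimax duality.** By Lemma 8, $\theta^{-1}\log\sum_kq_ke^{\theta c_k(w,Z)}$ is the maximum, over $(\nu,M_{1:N})\in\Omega_N\times\mathcal M^N$, of
$$f:=\sum_{k,a}\nu_kw_a\Big(\frac{r_k(M_k,a)}\Gamma+\mathbb E_{P_a^{M_k}}Z_k(a,\cdot)-1\Big)-\frac{\mathrm{KL}(\nu\|q)}\theta.$$
This function is continuous on that compact set.

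To combine two choices of $(\nu,M_{1:N})$, average the $\nu_k$ and the products $\nu_kM_k$. The resulting models lie in $\mathcal M$, the first term of $f$ is averaged, and the second is concave.

To combine two feasible pairs, average the $w_a$ and the products $w_aZ_k(a,\cdot)$. This averages $f$ and preserves (1), because $z\mapsto z^{-\eta}$ is convex. Components of zero weight may be given any admissible value.

Lemma 9 therefore applies. It suffices to fix $(\nu,M_{1:N})$ and show that
$$\inf_{(w,Z)}f\le V-\frac{\omega}{2T\Gamma}.$$

**Step 2: choosing the pair.** Let
$$s=\sum_kq_k^{1-\beta}\nu_k^\beta\in(0,1],\qquad\pi_k=q_k^{1-\beta}\nu_k^\beta/s.$$
Let $w$ be the point mass at the action $a$ given by Lemma 3, and set $Z=1$ on all other actions.

Let $p_k\le N$ be the density of $P_a^{M_k}$ with respect to $\bar P=N^{-1}\sum_kP_a^{M_k}$. For $\tau>0$, put
$$h_k=\frac{\nu_kp_k}{q_k}+\tau,\qquad H=\Big(\sum_kq_kh_k^\beta\Big)^{1/\beta},\qquad Z_k(a,\cdot)=(H/h_k)^{1-\beta}.$$
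Since $\eta(1-\beta)=\beta$, this formula gives equality in (1) for any positive functions $h_k$. Moreover,
$$\sum_k\nu_kp_kZ_k\le\sum_kq_kh_kZ_k=H.$$
To obtain continuous factors, approximate each $h_k$, $\bar P$-almost everywhere, by continuous functions with values in $[\tau,\tau+N/q_k]$. Bounded convergence, followed by $\tau\to0$, gives
$$\inf_Z\sum_k\nu_k\mathbb E_{P_a^{M_k}}Z_k\le s^{1/\beta}\rho_{\pi,\beta}(M_{1:N};a)\le\rho_{\pi,\beta}(M_{1:N};a).$$

**Step 3: replacing $\nu$ by $\pi$.** We have
$$\mathrm{KL}(\nu\|\pi)=(1-\beta)\mathrm{KL}(\nu\|q)+\log s\le\mathrm{KL}(\nu\|q).$$
Put $X_k=r_k(M_k,a)/\Gamma\in[-\omega/\Gamma,\omega/\Gamma]$. Lemma 8 gives
$$\sum_k\nu_kX_k-\frac{\mathrm{KL}(\nu\|q)}\theta\le\frac1\theta\log\sum_k\pi_ke^{\theta X_k}\le\sum_k\pi_kX_k+\frac{\theta\omega^2}{2\Gamma^2}.$$
Combining this with Step 2 and Lemma 3 proves the bound required in Step 1.

**Step 4: measurability.** Some pair $(w,Z)$ thus meets the target strictly. For small $\tau>0$, the pair $(w,(1+\tau)Z)$ is feasible and meets the target throughout a neighborhood of $q$. Countably many such neighborhoods cover the open simplex. Use the first one that contains $q$. ∎

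## B.4 Proof of Theorem 2

**Step 1: a pathwise bound.** Since $\xi/\theta+\xi/\eta=1$, Hölder's inequality gives
$$\sum_kq_{t,k}e^{\xi c_{t,k}}Z_{t,k}^{-\xi}\le\Big(\sum_kq_{t,k}e^{\theta c_{t,k}}\Big)^{\xi/\theta}\Big(\sum_kq_{t,k}Z_{t,k}^{-\eta}\Big)^{\xi/\eta}\le e^{\xi V}.$$
The left side, evaluated at $(a_t,y_t)$, is the growth factor of $\sum_ke^{\xi S_{t,k}}$. Hence $S_{T,k}\le TV+\xi^{-1}\log N$ for all $k$.

**Step 2: a supermartingale.** Let
$$W_{t,k}=\exp\Big(\Gamma^{-1}\sum_{j\le t}r_{j,k}(M_j,w_j)-S_{t,k}\Big).$$
Condition on the history, $w_t$, and $M_t$. By $z\le e^{z-1}$ and (2),
$$\mathbb E\Big[\frac{W_{t,k}}{W_{t-1,k}}\Big]=e^{r_{t,k}(M_t,w_t)/\Gamma-c_{t,k}}\,\mathbb E[Z_{t,k}(a_t,y_t)]\le1.$$
Therefore $\mathbb EW_{T,k}\le1$.

**Step 3: putting things together.** Summing over $k$ gives $\mathbb Ee^{R_T/\Gamma}\le N^{1+1/\xi}e^{TV}$. Using $1+1/\eta=1/\beta$ and the value of $\theta$, we obtain
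$$\Gamma\log\mathbb Ee^{R_T/\Gamma}\le(1+\epsilon)TD(B)+\Gamma\Psi+\omega\sqrt{2T\log N}+\omega.$$
Markov's inequality and $T\log N\ge1$ complete the proof. ∎

## B.5 Proof of Theorem 1

The next lemma lets us absorb the additive terms of Theorem 2.

**Lemma 5.** *There is $g>0$, depending only on $\mathcal M$, such that $F(x)\ge g\sqrt{Tx}$ for $0<x\le T/16$. If $\mathcal M$ is sign-symmetric, one may take $g=\omega/2$.*

*Proof.* Put $\lambda(M)=\min_a\mu_a^M$. We seek a segment
$$L_\tau=\tfrac{1+\tau}2M+\tfrac{1-\tau}2M',\qquad\tau\in[-1,1],$$
such that $\lambda$ is affine on each half and
$$g:=\lambda(L_0)-\tfrac12\big(\lambda(L_1)+\lambda(L_{-1})\big)>0.$$
In a sign-symmetric class, take $M$ attaining $\omega$ and $M'=M^-$. Then $g=\omega/2$.

In general, choose for each action a model in which it is suboptimal. In the average of these models, every action's mean strictly exceeds the average of their $\lambda$-values. Thus $\lambda$ fails to be affine on some segment. It is concave and piecewise affine there, so a short subsegment centered at a kink works.

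Put equal weights on $L_\tau$ and $L_{-\tau}$, with $0<\tau\le1/2$. Every action has average gap at least $\tau g$. Cauchy–Schwarz gives $\rho_\pi\ge\sqrt{1-\tau^2}\ge e^{-\tau^2}$, so $D(B)\ge\tau g-B\tau^2$.

For $B\ge g$, the choice $\tau=g/(2B)$ gives $D(B)\ge g^2/(4B)$, and hence $TD(B)+Bx\ge g\sqrt{Tx}$. For $B<g$, monotonicity gives $TD(B)\ge Tg/4\ge g\sqrt{Tx}$. ∎

**Part (a).** Let $\Phi$ be a concave guarantee in the stochastic regime. Take a supporting line $x'\mapsto A+B_0x'$ at $x$. Since $\Phi\geq0$, both $A$ and $B_0$ are non-negative.

For $B_1>B_0$, the variable $(R_T-A)/B_1$ is stochastically dominated by a standard exponential. With $\delta=x^{-1/2}$ and $B=(1+\delta)B_1$,
$$\mathbb E_Me^{(R_T-A)/B}\le1+1/\delta\le e^{1/\delta}.$$
Lemma 1 gives $TD(B)\le A+B/\delta$. Therefore
$$F(x)\le A+B(x+1/\delta)\le(1+\delta)^2(A+B_1x).$$
Let $B_1\downarrow B_0$. The inequality $\mathcal R_{\rm adv}\ge\mathcal R_{\rm sto}$ holds because stochastic environments are a special case of adversarial ones.

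**Parts (b) and (c).** The bound of Theorem 2 is affine in $\log(1/\zeta)$. Optimize it over $B$ and use $F(x+\Psi)\le(1+\Psi/x)F(x)$ to get
$$\mathcal R_{\rm adv}(x)\le(1+\epsilon)\Big(1+\frac\Psi x\Big)\big(F(x)+\omega x\big)+\frac52\omega\sqrt{T\log N}.\tag{5}$$

In (b), we have $\Psi\le\epsilon x$ and $x\ge8\epsilon^{-2}\log N$. Lemma 5 gives
$$\omega x\le\tfrac\epsilon2F(x),\qquad\tfrac52\omega\sqrt{T\log N}\le2\epsilon F(x).$$
The upper bound follows from $(1+\epsilon)^2(1+\epsilon/2)+2\epsilon\le1+7\epsilon$. The lower bound follows from (a), since $2x^{-1/2}\le\epsilon$.

In (c), $\Psi=o(x)$ for each fixed $\epsilon$. Then (5) and Lemma 5 give $\limsup\mathcal R_{\rm adv}(x)/F(x)\le1+\epsilon$. Let $\epsilon\to0$ and use (a). ∎

# C Omitted Details in Section 4

## C.1 Proof of Theorem 3

**Stochastic regime.** Let
$$\sigma_a^2=\mathbb E\ell_a^2,\qquad e_{a,n}=\sigma_a\sqrt{x/n}+x/n.$$
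Let $\widehat\mu_{a,n}$ and $\widehat\sigma^2_{a,n}$ be the first two empirical raw moments after $n$ pulls. Both $\ell_a$ and $\ell_a^2$ have variance at most $\sigma_a^2$. By Lemma 10, with probability at least $1-4KTe^{-2x}\ge1-e^{-x}$,
$$|\widehat\mu_{a,n}-\mu_a|\le3e_{a,n},\qquad|\widehat\sigma^2_{a,n}-\sigma_a^2|\le3e_{a,n}$$
for all $a$ and $n\le T$. We work on this event.

Considering $\sigma_a\ge\sqrt{x/n}$ and $\sigma_a<\sqrt{x/n}$ separately gives $|\widehat\sigma_{a,n}-\sigma_a|\le6\sqrt{x/n}$. So the plug-in width $\widehat e_{a,n}$ is within a factor $7$ of $e_{a,n}$. The index $\widehat\mu_{a,n}-21\widehat e_{a,n}$ then lies in $[\mu_a-150e_{a,n},\mu_a]$.

Play each action once, and then always play an action of smallest index. If action $a$ is played $n_a\ge2$ times, its last pull shows that its gap is at most $150e_{a,n_a-1}$. Each action therefore contributes $O(\sigma_a\sqrt{n_ax}+x)$ to the regret. Cauchy–Schwarz and $\sum_a\sigma_a^2\le1$ give
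$$R_T=O(\sqrt{Tx}+Kx)=O(Kx).$$

**Adversarial regime.** Put $r=Kx\log K/150$. Suppose an algorithm has $\mathbb P(R_T>r)\le e^{-x}$ against every oblivious adversary.

Let $t_j=8^j\lceil r\rceil$, and let $J$ be the largest index with $t_J\le T$. For large $K$, we have $J\ge\frac13\log K$ and $r\ge x\ge3$.

In the *base environment*, action $1$ always has loss $-1/2$ and all other actions have loss $0$. The assumed guarantee implies
$$\mathbb E\sum_t(1-w_{t,1})\le2r+Te^{-x}\le3r.$$
Hence some action $a\ne1$ and some epoch $I=(t_{j-1},t_j]$, with $j\in[J]$, satisfy
$$\mathbb EW\le\frac{3r}{J(K-1)}\le\frac x8,\qquad W:=\sum_{t\in I}w_{t,a}.$$
The number $n$ of pulls of $a$ during $I$ has the same expectation as $W$. By Markov's inequality, the event $E=\{n\le x/2,\ W\le x/2\}$ has base probability at least $1/2$.

Now modify the environment. During $I$, action $a$ has loss $-1$ with probability $3/4$ and loss $0$ otherwise. After $t_j$, all losses are $0$. All these models belong to $\mathcal S_K$.

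A base history up to $t_j$ has likelihood ratio $4^{-n}$ under the modification. So the modified probability of $E$ is at least $\frac12\,4^{-x/2}>e^{-x}$. On $E$, the regret against $a$ is at least
$$-\frac{t_j}2-\frac W4+\frac34\cdot\frac78\,t_j\ \ge\ \frac54r-\frac x8\ >\ r.$$
This contradicts the assumed guarantee. ∎

## C.2 Proof of Theorem 4

Lemma 6 below gives $D(B)\le u^2d/(2B)$, so $F(x)\le u\sqrt{2dTx}$. Theorem 1(b) then bounds $\mathcal R_{\rm adv}$, the largest of the four quantities. It remains to bound the smallest, $\mathcal Q_{\rm sto}$, from below. Fix $\delta\in(0,1)$.

**Step 1: a finite family of directions.** For a vector $m\in\mathbb R^K$ that is affine in the features, define the relatively open set
$$U_m=\Big\{w\in\Omega_K:\ \sum_aw_am_a^2<1,\ \ \langle w,m\rangle-\min_am_a>(1-\delta)\sqrt d\Big\}.$$
These sets cover $\Omega_K$. To see this, let $\bar b$ and $\Sigma$ be the mean and covariance of the features under $w$.

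- If $\Sigma$ is singular, some affine $m$ vanishes on the support of $w$ and equals $-\sqrt d$ at another action.
- Otherwise put $H_{ia}=(b_i-\bar b)^\top\Sigma^{-1}(b_a-\bar b)$. Since $\sum_iw_iH_{ii}=d$, some $i$ has $H_{ii}\ge d$. Take $m_a=-(1-\delta/2)H_{ia}/\sqrt{H_{ii}}$, and use $\sum_aw_aH_{ia}=0$ and $\sum_aw_aH_{ia}^2=H_{ii}$.

By compactness, some $n_0$ of these sets cover $\Omega_K$. They do not depend on $T$, $x$, or the algorithm.

**Step 2: change of measure.** Let $\mathbb P_0$ be the law when every loss is uniform on $\{-u,u\}$. Put $\bar w=T^{-1}\sum_tw_t$. For one of the chosen directions $m$, the event $E=\{\bar w\in U_m\}$ has $\mathbb P_0(E)\ge1/n_0$.

Let $\tau=u\sqrt{2(1-\delta)x/T}$. Let $\mathbb P_1$ be the law for losses in $\{-u,u\}$ with means $\tau m_a$. This model is valid once $x/T$ is small. We have
$$\log\frac{d\mathbb P_0}{d\mathbb P_1}=-\sum_t\log\big(1+\tau m_{a_t}y_t/u^2\big).$$
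Under $\mathbb P_0$, the conditional means of these increments sum to
$$-\frac T2\sum_a\bar w_a\log(1-\tau^2m_a^2/u^2).$$
On $E$, this is eventually at most $(1-3\delta/4)x$.

The remaining martingale has variance $O(T\tau^2/u^2)=O(x)$. By Chebyshev's inequality, it exceeds $\delta x/4$ with probability $O(1/x)$. Thus, eventually,
$$\mathbb P_1(E)\ge e^{-(1-\delta/2)x}\big(1/n_0-O(1/x)\big)>e^{-x}.$$
On $E$, the regret in the second model exceeds
$$T\tau(1-\delta)\sqrt d=(1-\delta)^{3/2}u\sqrt{2dTx}.$$
Let $\delta\to0$. ∎

# D Heavy-tailed Linear Bandits with Huber Contamination

Fix $\pi$ and $M_{1:n}$ as in the definition of $D(B)$, with all $\pi_k>0$. Let $i_k$ be an optimal action of $M_k$, and put $w_a=\sum_{k:i_k=a}\pi_k$. We bound the minimum over actions by the average under $w$, and use $\log\rho_\pi\le\rho_\pi-1$.

For a fixed action, write $p_k$ for the feedback densities, $G=\prod_kp_k^{\pi_k}$, and $\bar p=\sum_k\pi_kp_k\ge G$.

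**Lemma 6.** *Let $\gamma=1/2$ if $v=1$, and $\gamma=2$ otherwise. For $\mathcal L(u,v,\alpha)$ with $\alpha<1$,*
$$D(B)\le\frac{\gamma(u\sqrt d)^{1+v}}{((1-\alpha)B)^v}+5\alpha B.$$

*Proof.* **Step 1: a scalar inequality.** Let $(\gamma_1,\gamma_2)=(1/6,1/3)$ if $v=1$, and $(1,1)$ otherwise. Then $\psi(z)=z-\gamma_1|z|^{1+v}$ satisfies
$$e^{\psi(z)}\le\min\{5,\ 1+z+\gamma_2|z|^{1+v}\}.$$
The first bound holds because $\psi\le3/2$. For $v=1$, the second holds because $\log(1+z+z^2/3)-\psi(z)$ vanishes at $0$ and has derivative $z^3/(9+9z+3z^2)$. For $v<1$, use $e^z\le1+z+z^2$ when $|z|\le1$, and $\psi(z)\le0\le z+|z|^{1+v}$ otherwise.

**Step 2: bounding $\rho_\pi$.** Take reals $s_k$ with $\sum_k\pi_ks_k=0$, and put $\sigma=\sum_k\pi_k|s_k|^{1+v}$. For real $y$, the AM–GM inequality gives
$$\sum_k\pi_kp_ke^{\psi(s_ky)}\ge Ge^{-\gamma_1\sigma|y|^{1+v}}\ge G-\bar p\min\{1,\gamma_1\sigma|y|^{1+v}\}.$$
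So $G\le\sum_k\pi_kp_kf_k$, where
$$f_k(y)=e^{\psi(s_ky)}+\min\{1,\gamma_1\sigma|y|^{1+v}\}\le6,\qquad f_k(\pm\infty):=1.$$
Integrating over the clean and contaminating parts separately yields
$$\rho_\pi(M_{1:n};a)-1\le(1-\alpha)\Big(\sum_k\pi_ks_k\mu_a^{M_k}+\gamma\sigma u^{1+v}\Big)+5\alpha.\tag{6}$$

**Step 3: choosing $s_k$.** Define $H_{ia}$ from $w$ as in Appendix C.2, using the pseudo-inverse of $\Sigma$. Then
$$\sum_k\pi_kH_{i_ka}=0,\qquad\sum_aw_aH_{i_ka}\mu_a^{M_k}=-\Delta(M_k,w),$$
$$\sum_{k,a}\pi_kw_aH_{i_ka}^2=\operatorname{rank}\Sigma\le d.$$
The second identity uses that $b_{i_k}-\bar b$ lies in the range of $\Sigma$.

Apply (6) with $s_k=H_{i_ka}/((1-\alpha)B)$, multiply by $Bw_a$, and sum over $a$. The linear term cancels the average gap. Jensen's inequality bounds the average of $|H_{i_ka}|^{1+v}$ by $d^{(1+v)/2}$. ∎

**Lemma 7.** *For $\mathcal L(u,v,\alpha)$,*
$$D(B)\le8u^{1+v}(K/B)^v+8u\alpha^{\frac v{1+v}}.$$

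*Proof.* Fix $a$ with $w_a>0$. Put
$$s_k=\frac{\mathbb I\{i_k=a\}/w_a-1}B,\qquad\tau_a=\min\{w_aB,\ u\alpha^{-\frac1{1+v}}\},\qquad e_a=u^{1+v}\tau_a^{-v},$$
with $\tau_a=w_aB$ if $\alpha=0$. Let $\bar y$ be $y$ clipped to $[-\tau_a,\tau_a]$. Then $|s_k\bar y|\le1$, and
$$\sum_k\pi_ks_k=0,\qquad\sum_k\pi_k|s_k|\le\frac2B,\qquad\sum_k\pi_ks_k^2\le\frac1{B\tau_a}.$$
Since $\alpha\tau_a\le e_a$, under $P_a^{M_k}$ we have
$$|\mathbb E\bar y-\mu_a^{M_k}|\le3e_a,\qquad\mathbb E\bar y^2\le2\tau_ae_a.$$
By AM–GM, $G\le\sum_k\pi_kp_ke^{s_k\bar y}$. Using $e^z\le1+z+z^2$ for $|z|\le1$ and integrating gives
$$B\big(\rho_\pi(M_{1:n};a)-1\big)\le B\sum_k\pi_ks_k\mu_a^{M_k}+8e_a.$$
Averaging under $w$ again cancels the average gap. Finally, $\sum_{a:w_a>0}w_a^{1-v}\le K^v$ implies
$$\sum_aw_ae_a\le u^{1+v}(K/B)^v+u\alpha^{\frac v{1+v}}.\qquad∎$$

*Proof of Corollary 1.* Apply Theorem 2 with $\epsilon=1$, and put $L=\log(1/\zeta)+\Psi=O(\log(N/\zeta))$.

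If $L>T$, the trivial bound $R_T\le2uT$ suffices. Otherwise, the terms involving $\omega$ are $O(uT^{\frac1{1+v}}L^{\frac v{1+v}})$. The two claims follow from Lemmas 6 and 7, respectively, with
$$B=u\sqrt d\,\Big(\frac T{L+\alpha T}\Big)^{\frac1{1+v}}\qquad\text{and}\qquad B=u\Big(\frac{K^vT}L\Big)^{\frac1{1+v}}.\qquad∎$$

# E Bounded Losses with Local Differential Privacy

Let the true losses lie in $[0,1]$, with means affine in fixed features. Fix a privacy level $\varepsilon_0>0$ and put $u=\frac12\coth(\varepsilon_0/2)$. Randomized response reports $y\in\{-u,u\}$ with
$$\mathbb P(y=u\mid\ell)=\tfrac12\big(1+(2\ell-1)\tanh(\varepsilon_0/2)\big).$$
This mechanism is $\varepsilon_0$-LDP, and $\mathbb Ey=\mu_a-1/2$.

Shifting all means by $1/2$ does not change the regret, so the resulting class can be viewed as a subclass of $\mathcal L(u,1,0)$. It contains the instances of Appendix C.2 once $x/T$ is small. For this mechanism, as $x\to\infty$ and $x/T\to0$, all four quantities of Theorem 4 therefore equal
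$$(1+o(1))\coth(\varepsilon_0/2)\sqrt{dTx/2}.$$

# F Auxiliary Lemmas

**Lemma 8** (Donsker–Varadhan; Hoeffding). *For bounded measurable $X$,*
$$\log\mathbb E_Pe^X=\max_Q\{\mathbb E_QX-\mathrm{KL}(Q\|P)\}.$$
*If $X$ takes values in an interval of length $h$, then $\log\mathbb E_Pe^X\le\mathbb E_PX+h^2/8$.*

**Lemma 9** (Fan, 1953). *Let $\mathcal A$ be compact Hausdorff and let $\mathcal B$ be any set. Let $f:\mathcal A\times\mathcal B\to\mathbb R$ be continuous in its first argument. Suppose that for every $t\in[0,1]$:*

- *for all $a_1,a_2$, some $a$ has $f(a,\cdot)\ge tf(a_1,\cdot)+(1-t)f(a_2,\cdot)$;*
- *for all $b_1,b_2$, some $b$ has $f(\cdot,b)\le tf(\cdot,b_1)+(1-t)f(\cdot,b_2)$.*

*Then $\inf_b\max_af(a,b)=\max_a\inf_bf(a,b)$.*

**Lemma 10** (Bernstein). *Let $X_1,\dots,X_n\in[-1,1]$ be i.i.d. with variance at most $\sigma^2$. For $L>0$, with probability at least $1-2e^{-L}$,*
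$$\Big|\frac1n\sum_iX_i-\mathbb EX_1\Big|\le\sqrt{\frac{2\sigma^2L}n}+\frac{4L}{3n}.$$
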